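\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{defi}{Definition}

\def\g{\gamma}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}

\title[Removing the random permutation]{On removing the random permutation from bounds for canonical Weibull processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bogucki showed that the expected supremum of a canonical process with tails $\exp(-t^r)$, $0<r<2$, is equivalent to an average of $\g_2$ functionals over all permutations of the coordinates. We prove that in dimension $n$ the best monotone function of $N$ functionals $\g_2$, taken of arbitrary linear images of the index set, has distortion of exact order $\log^{1/r-1/2}(e+n/\log(eN))$. For index sets invariant under a transitive permutation group, we characterize the groups for which a single functional gives bounded distortion. The automorphism groups of binary trees have this property. Primitive groups other than the alternating and symmetric ones give no gain over the case without symmetry.
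\end{abstract}

\maketitle

\section*{Introduction}

A two-sided bound for the supremum of a stochastic process is most useful when it replaces a probabilistic quantity by a deterministic, geometric one. For Gaussian processes this is achieved by the functional $\g_2$. For Weibull processes, R.~Bogucki \cite{BOG} found a bound which also uses only $\g_2$, but which contains a random permutation. We ask how much of this randomness is necessary, and how much symmetry of the index set can replace it.

We start with the notation. Throughout, $n\ge2$, $0<r<2$ and
\[
\alpha=\frac1r-\frac12 .
\]
The vector $X=(X_1,\dots,X_n)$ has independent symmetric coordinates with $\P(|X_i|>t)=\exp(-t^r)$. Index sets $T\subset\R^n$ are non-empty and bounded, and
\[
W(T)=\E\sup_{t\in T}\langle t,X\rangle .
\]
The letter $L$ stands for an absolute constant and $L(r)$ for a constant depending only on $r$; both may change from line to line. We write $A\sim B$ if $B/L(r)\le A\le L(r)B$. Permutations of $[n]=\{1,\dots,n\}$ act on vectors by $(\pi x)_{\pi(i)}=x_i$. For $S\subset[n]$ we put $x(S)=\sum_{i\in S}x_i$. By $g$ we denote a standard Gaussian vector.

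\begin{defi}
An increasing sequence of partitions $(\A_k)_{k\ge0}$ of $T$ is admissible if $\A_0=\{T\}$ and $|\A_k|\le2^{2^k}$. For a metric $d$ on $T$ and $\beta>0$ let
\[
\g_\beta(T,d)=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/\beta}\Delta(A_k(t)).
\]
Here the infimum is over admissible sequences, and $\Delta(A_k(t))$ is the diameter of the element of $\A_k$ containing $t$. We write $\g_2(T)$ when $d$ is Euclidean, and $d_\infty$ for the $\ell^\infty$ metric.
\end{defi}

\begin{thm}[Fernique, Talagrand \cite{FER,TALG}]\label{gauss}
We have
\[
L^{-1}\g_2(T)\le\E\sup_{t\in T}\langle t,g\rangle\le L\g_2(T).
\]
\end{thm}

\begin{thm}[Talagrand \cite{TALR}]\label{expo}
If $r=1$, then $W(T)\sim\g_2(T)+\g_1(T,d_\infty)$.
\end{thm}

Talagrand also treated $r>1$. His results were extended to variables with regular moments in \cite{LT}, and general log-concave tails were recently studied in \cite{HWW,BMM}. For $r<1$ the natural chaining bound cannot be reversed \cite{BOG}. Hu and Wang \cite{HW} showed that the convex hull bound cannot be reversed either, which answered a question of Lata{\l}a \cite{LAT}. The following theorem, however, holds for all $0<r<2$.

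\begin{thm}[Bogucki \cite{BOG}]\label{bog}
Let $\pi$ be uniformly distributed on the symmetric group $S_n$, and let
\[
T_\pi=\Big\{\big(t_{\pi(k)}\log^{\alpha}(n/k)\big)_{k=1}^n \mid t\in T\Big\}.
\]
Then $W(T)\sim\E_\pi\g_2(T_\pi)$.
\end{thm}

As observed in \cite{BOG}, the average disappears when $T$ is invariant under all of $S_n$. One may hope to shorten it in general, perhaps with other weights, with non-diagonal operators, or with a maximum or a median in place of the mean. The next definition covers all these attempts.

\begin{defi}
A \emph{formula of length $N$} is a functional
\[
F(T)=f\big(\g_2(A_1T),\dots,\g_2(A_NT)\big),
\]
where the $A_j$ are linear maps from $\R^n$ to Euclidean spaces and $f$ is non-decreasing in each variable. For a group $G\le S_n$, let $D(G,N)$ be the infimum of the numbers $D$ for which some formula of length $N$ satisfies
\[
W(T)\le F(T)\le D\,W(T)\quad\text{for all $G$-invariant $T\subset\R^n$.}
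\]
For the trivial group we write $D_n(N)$.
\end{defi}

In the first section we find the order of $D_n(N)$ for all $n$ and $N$. In particular, bounded distortion requires a length exponential in $n$. In the second section we show that, for transitive $G$, the quantity $D(G,1)$ is bounded above and below by powers of an explicit invariant of the group. The last section contains examples, and shows that neither of the two powers can be improved. Our lower bounds concern formulas in the above sense. They do not exclude bounds built from non-Euclidean metrics, such as Theorem \ref{expo}.

\section{Arbitrary index sets}

\begin{thm}\label{main1}
For all $n\ge2$ and $N\ge1$,
\[
D_n(N)\sim\log^\alpha\Big(e+\frac n{\log(eN)}\Big).
\]
The upper bound is attained by an average over at most $N$ rearrangements of one diagonal matrix. The lower bound is witnessed by the Euclidean ball: every formula of length $N$ such that $F\ge W$ on all sets satisfies
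\[
F(B_2^n)\ge\frac1{L(r)}\log^\alpha\Big(e+\frac n{\log(eN)}\Big)W(B_2^n).
\]
\end{thm}

By the last assertion, it does not help to choose among valid upper bounds of length $N$ after seeing the set.

\subsection{Lower bound}
We compare a fixed ball with a set adapted to the maps $A_j$. This plan is familiar from lower bounds for deterministic algorithms in convex geometry, see \cite{BF,BGKKLS}. We carry it out in the presence of a group, since this will be needed later. For $k\ge1$ and an integer $b\ge2$ define the norms
\[
|x|=\frac{\|x\|_2}{\sqrt n},\qquad
|x|_{(k)}=\min_{\tau\ge0}\Big\{\tau+\frac kn\sum_{i=1}^n(|x_i|-\tau)_+\Big\},\qquad
\|x\|_{[b]}=|x|_{(b^2)}+|x| .
\]
If $k$ divides $n$, then $|x|_{(k)}$ is the mean of the $n/k$ largest numbers $|x_i|$. Let $K_b$ be the convex body with support function $\|\cdot\|_{[b]}$. Taking $\tau=(4\log b)^{1/r}$ and using the Cauchy--Schwarz inequality, we get
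\begin{equation}\label{WK}
W(K_b)\le L(r)\log^{1/r}b .
\end{equation}

\begin{prop}\label{adv}
Let $H\le G\le S_n$, and suppose that every orbit of $H$ on $[n]$ has at most $b$ points, where $b\ge2$ is an integer. Put $m=1+\log(N[G:H])$ and assume that $n/m\ge b^{40}$. Then for any linear maps $A_1,\dots,A_N$ there is a finite $G$-invariant set $T$ such that $\g_2(A_jT)\le\g_2(A_jK_b)$ for all $j$, and
\[
W(T)\ge\frac1{L(r)}\sqrt{\log b}\,\log^\alpha\frac nm .
\]
\end{prop}

We first split a Gaussian vector into a part of small rank and a part with small variances.

\begin{lem}\label{split}
Let $Z$ be a centered Gaussian vector in $\R^n$, $\mu=\E\|Z\|_{[b]}$ and $d=2b^4\le n$. Then $Z=Z'+Z''$, where $Z'$ takes values in a subspace of dimension $d$, $\E\|Z'\|_{[b]}\le\mu$, and $Z''$ is a centered Gaussian vector whose standard deviations $\sigma=(\sigma_i)$ satisfy
\[
|\sigma|\le2\mu,\qquad |\sigma|_{(b)}\le\frac{L\mu}{\sqrt{\log b}} .
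\]
\end{lem}

\begin{proof}
By Jensen's inequality $\E\|Z\|_2\ge\|(\E|Z_i|)_i\|_2$, so the covariance of $Z$ has trace at most $2n\mu^2$. Let $Z'$ be the projection of $Z$ on the span of the $d$ leading eigenvectors of the covariance, and let $Z''=Z-Z'$. Then $|\sigma|\le2\mu$, and the covariance of $Z''$ has operator norm at most $n\mu^2/b^4$. The two parts are independent and centered, so each has expected $\|\cdot\|_{[b]}$ norm at most $\mu$.

Let $\varphi(x)=\frac1n\sum_i(|x_i|-2\mu)_+$. With probability at least $1/2$ we have $|Z''|_{(b^2)}\le2\mu$, and then $\varphi(Z'')\le2\mu/b^2$. The function $\varphi$ is $n^{-1/2}$-Lipschitz, so by the Gaussian Poincar\'e inequality $\varphi(Z'')$ has standard deviation at most $\mu/b^2$. The mean and a median differ by at most the standard deviation, hence $\E\varphi(Z'')\le3\mu/b^2$. Choose $q$ with $\P(|g_1|\ge q)=1/b$, so that $q\ge\sqrt{\log b}/L$. Then
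\[
q|\sigma|_{(b)}\le2\mu+\frac bn\sum_i(q\sigma_i-2\mu)_+\le2\mu+b^2\E\varphi(Z'')\le5\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{adv}]
Put $\delta=(m/n)^{1/5}\le b^{-8}$. For $I\subset[n]$ consider the seminorm
\[
s_I(x)=\max_{\pi\in G}\sum_{i\in\pi I}|x_i| .
\]
Let $\mathcal I=\{i\mid|X_i|>\log^{1/r}(1/\delta)\}$. This set contains each point independently with probability $\delta$. We claim that for a fixed $x$ the inequality
\begin{equation}\label{sample}
s_I(x)\le\delta n\big(|x|_{(b)}+|x|/b\big)
\end{equation}
fails for $I=\mathcal I$ with probability at most $[G:H]e^{-2m/\delta}$. Indeed, let $\bar x_i=\max_{j\in Hi}|x_j|$. Then $\sum_i\bar x_i\le n|x|_{(b)}$ and $|\bar x|\le\sqrt b\,|x|$. By Hoeffding's inequality, outside an event of probability $e^{-2\delta^4n}=e^{-2m/\delta}$,
\[
\max_{\pi\in H}\sum_{i\in\pi\mathcal I}|x_i|\le\bar x(\mathcal I)\le\delta\sum_i\bar x_i+\delta^2n|\bar x|\le\delta n\big(|x|_{(b)}+|x|/b\big).
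\]
The claim follows if we apply this to $\pi^{-1}x$, for one representative $\pi$ of each left coset of $H$.

Apply Lemma \ref{split} to each vector $Z_j=A_j^*g$. We obtain numbers $\mu_j$, vectors $\sigma^j$ and $d$-dimensional subspaces $V_j$. Fix a $1/2$-net of at most $5^d$ points in the unit sphere of each $(V_j,\|\cdot\|_{[b]})$. Call $I$ \emph{good} if \eqref{sample} holds for all the $\sigma^j$ and all points of these nets. The family of good sets is $G$-invariant. Since $1/\delta\ge b^8\ge8d$,
\[
\P(\mathcal I\text{ is not good})\le e^{m+2d-2m/\delta}\le e^{-m/\delta}\le1/4 .
\]

Let $T^0$ consist of all vectors in $\{-1,0,1\}^n$ with good support. By Chebyshev's inequality $\P(|\mathcal I|<\delta n/2)\le4/(\delta n)\le1/4$. When $\mathcal I$ is good, $T^0$ contains the vector of signs of $X$ restricted to $\mathcal I$. As $T^0$ is symmetric, this gives
\begin{equation}\label{large}
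W(T^0)\ge\tfrac14\delta n\log^{1/r}(1/\delta).
\end{equation}

For good $I$, the net gives $s_I(x)\le2\delta n\|x\|_{[b]}$ on each $V_j$. Moreover, $s_I(\sigma^j)\le L\delta n\mu_j/\sqrt{\log b}$. Take $\theta=\sqrt{2\log(1/\delta)}$, so that $\E(|g_1|-\theta)_+\le\delta$. We have
\[
\sum_{i\in I}|Z_{j,i}|\le s_I(Z_j')+\theta s_I(\sigma^j)+\sum_{i=1}^n\big(|Z''_{j,i}|-\theta\sigma^j_i\big)_+ .
\]
Taking the maximum over good $I$ and then the expectation, we obtain
\[
\E\sup_{t\in T^0}\langle t,Z_j\rangle\le L\delta n\sqrt{\frac{\log(1/\delta)}{\log b}}\;\E\sup_{t\in K_b}\langle t,Z_j\rangle .
\]
By Theorem \ref{gauss} and \eqref{large}, we may take for $T$ the set $T^0$ divided by $L\delta n\sqrt{\log(1/\delta)/\log b}$.
\end{proof}

For every formula based on $A_1,\dots,A_N$, the set just constructed satisfies $F(T)\le F(K_b)$. Together with \eqref{WK}, this shows that
\begin{equation}\label{general}
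D(G,N)\ge\frac1{L(r)}\Big(\frac{\log(e+n/m)}{\log b}\Big)^{\alpha}.
\end{equation}
The condition $n/m\ge b^{40}$ can be dropped here, because $D(G,N)\ge1$. For the trivial group and $b=2$ we get the lower bound of Theorem \ref{main1}. Since $K_2\subset5n^{-1/2}B_2^n$ and $W(B_2^n)\le L(r)\sqrt n$, the assertion about the ball follows by comparing $B_2^n$ with $\frac15\sqrt n\,T$.

\subsection{Upper bound}
Let us restate Theorem \ref{bog}. Put
\[
\Phi_T(x)=\E\sup_{t\in T}\sum_ix_it_ig_i,\qquad a_k=\log^\alpha(en/k),\qquad a_k'=\log^\alpha(n/k).
\]
The function $\Phi_T$ is a seminorm which depends only on the $|x_i|$, and hence is non-decreasing in each of them. By Theorem \ref{gauss}, $\g_2(T_\pi)\sim\Phi_T(\pi a')$. We have $a'\le a\le L(r)(a'+\1)$, and the mean of the $a_k'$ is at least $1/L(r)$. Jensen's inequality gives $\Phi_T(\1)\le L(r)\E_\pi\Phi_T(\pi a')$, and therefore
\begin{equation}\label{avg}
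W(T)\sim\E_\pi\Phi_T(\pi a).
\end{equation}
If $T$ is invariant under a transitive group, we can average over that group instead. In that case, for every $\pi\in S_n$,
\begin{equation}\label{single}
\g_2(T_\pi)\sim\Phi_T(\pi a).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{main1}]
Let $J\ge0$ be an integer with $2^J\le n$. Set $c_k=a_{2^j}$ for $2^j\le k<2^{j+1}$, $j<J$, and $c_k=1$ for $k\ge2^J$. Then
\[
c/L(r)\le a\le\log^\alpha(en/2^J)\,c .
\]
By \eqref{avg}, a multiple of the average of $\g_2(\operatorname{diag}(\pi c)T)$ has distortion at most $L(r)\log^\alpha(en/2^J)$. The number of distinct vectors $\pi c$ is one if $J=0$. In general, since $\log(ex)\le2\sqrt x$, it is at most
\[
\prod_{j<J}\binom n{2^j}\le\prod_{j<J}\exp\big(2\sqrt{2^jn}\big)\le\exp\big(5\sqrt{2^Jn}\big).
\]
Take the largest $J$ with $2^J\le n$ and $5\sqrt{2^Jn}\le\log N$, or $J=0$ if there is none. Then $n/2^J\le L(1+n/\log(eN))^2$, which finishes the proof.
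\end{proof}

\section{Index sets with a transitive symmetry group}

According to \eqref{general}, a subgroup with short orbits and small index is an obstacle to a short formula. We will show that for transitive groups it is the only one.

\begin{defi}
For $H\le S_n$ let $b(H)$ be the size of the largest orbit of $H$ on $[n]$. For a transitive group $G\le S_n$, let $\Lambda(G)$ be the smallest $\Lambda\ge1$ such that
\[
1+\log[G:H]\ge\frac n{(e\,b(H))^{\Lambda}}\quad\text{for every subgroup $H\le G$.}
\]
\end{defi}

\begin{thm}\label{main2}
Let $G\le S_n$ be transitive and $\Lambda=\Lambda(G)$. Then
\[
\frac1{L(r)}\Lambda^\alpha\le D(G,1)\le L(r)\Lambda^{2\alpha}\log^{2+2\alpha}(e\Lambda).
\]
More precisely, let $C=L(r)\Lambda^\alpha\log^{1+\alpha}(e\Lambda)$. For at least half of the permutations $\pi\in S_n$,
\[
\frac1C\,\g_2(T_\pi)\le W(T)\le C\,\g_2(T_\pi)
\]
holds simultaneously for all $G$-invariant sets $T\subset\R^n$.
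\end{thm}

The lower bound is already proved. Indeed, if $\Lambda>1$, some subgroup $H$ gives equality in the definition, and we use \eqref{general} with $b=2b(H)$.

The upper bound takes three steps. We first count the sets with a small orbit. Next we show that many vectors can be moved by $G$ so as to lie mostly below one exponential sample. Finally we deduce that this sample determines all invariant unconditional seminorms. In the rest of the section $G$ is transitive and $\Lambda=\Lambda(G)$.

\subsection{Counting sets with small orbits}
For $S\subset[n]$ let $GS=\{\pi S\mid\pi\in G\}$ and
\[
h(S)=|S|+\log|GS| .
\]
If $A\subset S$, then $|GA|\le2^{|S|}|GS|$. Hence
\begin{equation}\label{mono}
\log|GA|\le h(S),\qquad h(A)\le2h(S).
\end{equation}

\begin{lem}\label{orbits}
For every $H\le G$,
\[
\sum_O(e|O|)^{-2\Lambda-1}\le1+2\log[G:H],
\]
where the sum is over the orbits of $H$ on $[n]$.
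\end{lem}

\begin{proof}
Fix an integer $b\ge1$ and let $V$ be the union of the $H$-orbits with at most $b$ points. Choose points $x_1,x_2,\dots$, as long as possible, so that the orbit of $x_i$ under the pointwise stabilizer of $x_1,\dots,x_{i-1}$ in $G$ has size $e^{m_i}>b^2$. The pointwise stabilizer of all the chosen points has index $\exp(\sum m_i)$ and orbits of size at most $b^2$. Thus
\begin{equation}\label{greedy}
n\le\Big(1+\sum_im_i\Big)(eb)^{2\Lambda}.
\end{equation}
For $\pi\in G$ let $I=\{i\mid x_i\in\pi V\}$. The $G$-orbit of the tuple $(x_i)_{i\in I}$ has at least $\exp(\sum_{i\in I}m_i)$ elements, because fixing fewer points can only enlarge an orbit. It has at most $[G:H]b^{|I|}$ elements, because the orbit of this tuple under $\pi H\pi^{-1}$ has at most $b^{|I|}$. As $m_i>2\log b$, we get $\sum_{i\in I}m_i\le2\log[G:H]$. Averaging over $\pi$ and using transitivity,
\[
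\frac{|V|}n\sum_im_i\le2\log[G:H].
\]
With \eqref{greedy} this gives $|V|\le(1+2\log[G:H])(eb)^{2\Lambda}$. There are at most $|V|/b$ orbits of size exactly $b$, and it remains to use $\sum_b1/(eb^2)\le1$.
\end{proof}

\begin{prop}\label{count}
For $R\ge1$ there are at most $e^{L\Lambda R}$ sets $S\subset[n]$ with $h(S)\le R$.
\end{prop}

\begin{proof}
We build $S$ by adding blocks of points. For $A,B\subset[n]$ define the cost of adding $B$ to $A$ as
\[
c(B\mid A)=\sum_O|B\cap O|\log\frac{e|O|}{|B\cap O|}.
\]
Here $O$ runs over the orbits of the setwise stabilizer of $A$ in $G$, and empty intersections contribute zero.

We first show that few blocks have a small cost. Suppose that $\log|GA|\le R$ and $1\le k\le R$, and put $x=k/R$. For $1\le p\le|O|$, the number $(e|O|/p)^p$ is at least as large as each of $\binom{|O|}p$, $e|O|$ and $e^p$. Hence, by Lemma \ref{orbits},
\begin{align}
x^k\sum_{|B|=k}e^{-(2\Lambda+3)c(B\mid A)}
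&\le\prod_O\Big(1+\sum_{p=1}^{|O|}x^p\binom{|O|}p\Big(\frac{e|O|}p\Big)^{-(2\Lambda+3)p}\Big)\notag\\
&\le\prod_O\big(1+x(e|O|)^{-2\Lambda-1}\big)\le e^{x(1+2R)}\le e^{3k}.\label{kraft}
\end{align}

Next we show that every $S$ with $h(S)\le R$ and $|S|=l\ge1$ can be built at total cost at most $LR$. Let $\Sigma$ be uniform on $GS$, let $y_1,\dots,y_l$ be a uniform ordering of $\Sigma$, and put $\Sigma_i=\{y_1,\dots,y_i\}$. Let $O_i$ be the orbit of $y_{i+1}$ under the setwise stabilizer of $\Sigma_i$, and
\[
\eta_i=\E\log\frac{|O_i|}{|O_i\cap\Sigma|}\ge0,\qquad 0\le i<l.
\]
Given $y_1,\dots,y_i$, the set $\Sigma$ is uniform among the members of $GS$ containing $\Sigma_i$. So the conditional law of $y_{i+1}$ is invariant under the setwise stabilizer of $\Sigma_i$. If we also condition on $O_i$, then $y_{i+1}$ is uniform on $O_i$. If we further condition on $\Sigma$, it is uniform on $O_i\cap\Sigma$. In terms of mutual information,
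\[
\eta_i=\mathrm I(\Sigma;y_{i+1}\mid y_1,\dots,y_i,O_i)\le\mathrm I(\Sigma;y_{i+1}\mid y_1,\dots,y_i),
\]
where we used that $O_i$ is a function of $y_1,\dots,y_{i+1}$. The chain rule gives
\begin{equation}\label{chainrule}
\sum_{i<l}\eta_i\le\log|GS|\le R .
\end{equation}
Given $\Sigma$ and $\Sigma_i$, the block $\Sigma_{i+k}\setminus\Sigma_i$ meets an orbit $O$ disjoint from $\Sigma_i$ in $k|O\cap\Sigma|/(l-i)$ points on average. By concavity of $p\mapsto p\log(e|O|/p)$,
\begin{equation}\label{block}
\E\,c(\Sigma_{i+k}\setminus\Sigma_i\mid\Sigma_i)\le k\eta_i+k\log(eR/k).
\end{equation}

Take $J$ with $2^J-1\le l<2^{J+1}-1$. For $j<J$ let $i_j$ minimize $\eta_i$ over $2^j-1\le i<2^{j+1}-1$, and put $i_J=l$. Then $i_0=0$, and $k_j=i_{j+1}-i_j$ satisfies $1\le k_j\le2^{j+2}$. From \eqref{chainrule} we get $\sum_jk_j\eta_{i_j}\le4R$. Also
\begin{equation}\label{sizes}
\sum_{j<J}k_j\log(eR/k_j)\le2\sum_{j<J}\sqrt{k_jR}\le LR .
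\end{equation}
By \eqref{block}, some realization of the chain $(\Sigma_{i_j})_j$ has total cost at most $LR$. Moving it by an element of $G$, we obtain $\emptyset=S_0\subset S_1\subset\dots\subset S_J=S$ such that
\[
|S_{j+1}\setminus S_j|=k_j,\qquad\sum_{j<J}c(S_{j+1}\setminus S_j\mid S_j)\le LR .
\]
By \eqref{mono}, $\log|GS_j|\le R$ for all $j$.

It remains to count such chains. There are at most $2^R$ sequences $(k_j)$. For each of them, repeated use of \eqref{kraft}, followed by \eqref{sizes}, bounds the number of chains by
\[
e^{(2\Lambda+3)LR}\prod_{j<J}(R/k_j)^{k_j}e^{3k_j}\le e^{L\Lambda R}.\qedhere
\]
\end{proof}

Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with $\P(\xi_i>t)=e^{-t}$, $t\ge0$. Consider the polytope
\[
\Q=\{u\in\R_+^n\mid u(S)\le h(S)\text{ for all }S\subset[n]\}.
\]
It is $G$-invariant, contains $\1$, and is closed under decreasing the coordinates within $\R^n_+$. Put $\rho=\max_{S\ne\emptyset}\xi(S)/h(S)$, so that $\xi\in\rho\Q$. Since $\E e^{\xi(S)/2}=2^{|S|}$, Proposition \ref{count} gives
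\begin{equation}\label{rho}
\P(\rho>t)\le\sum_{S\neq\emptyset}e^{-(t/2-1)h(S)}\le e^{-t/4}\quad\text{for }t\ge L\Lambda .
\end{equation}

The next lemma says that $\Q$ is large in every direction. Its proof uses Fernique's averaging argument for homogeneous metric spaces \cite{FER}.

\begin{lem}\label{levels}
There is an absolute constant $L_1\ge1$ such that for all $y\in\R^n_+$, with $S_t=\{i\mid y_i>t\}$,
\[
\int_0^\infty h(S_t)\,dt\le L_1\Lambda\max_{u\in\Q}\langle y,u\rangle .
\]
\end{lem}

\begin{proof}
Let $y'=\sum_{j\in\mathbb Z}2^j\1_{S_{2^j}}$ and $n_j=|GS_{2^j}|$. The non-zero coordinates of $y'$ are powers of two, $y'\le2y$, and $\{i\mid y'_i>2^j\}=S_{2^j}$. Two points of the orbit $Gy'$ at $d_\infty$-distance less than $2^j$ therefore exceed $2^j$ on the same set. So a subset of $Gy'$ of diameter less than $2^j$ has uniform measure at most $1/n_j$.

Take an admissible sequence for $Gy'$ and a uniform point $x\in Gy'$. If $2^{2^k}\le n_j/2$, then $\Delta(A_k(x))\ge2^j$ with probability at least $1/2$. Since $\Delta\ge\frac12\sum_j2^j\1_{\{\Delta\ge2^j\}}$, averaging over $x$ gives
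\[
\g_1(Gy',d_\infty)\ge\frac14\sum_j2^j(\log_2n_j-2)_+ .
\]
By \eqref{mono} and Theorem \ref{expo},
\begin{align*}
\int_0^\infty h(S_t)\,dt\le2\sum_j2^jh(S_{2^j})&\le L\big(\|y\|_1+\g_1(Gy',d_\infty)\big)\\
&\le L\Big(\|y\|_1+\E\max_{\pi\in G}\langle\pi y,\xi\rangle\Big).
\end{align*}
Now use $\1\in\Q$, $\xi\in\rho\Q$, and the bound $\E\rho\le L\Lambda$, which follows from \eqref{rho}.
\end{proof}

\subsection{Moving vectors below an exponential sample}
We combine a second moment estimate with concentration. Arguments of this kind are known for spread families of sets, see \cite{TALS,MNSZ}. Here we need them for many vectors at once, and for all scales with a single element of $G$. The concentration inequality is Talagrand's, in the following form.

\begin{lem}[Maurey {\cite[Lemmas 1, 4 and Section II]{MAU}}]\label{maurey}
If $A,A'\subset\R^n_+$ are Borel sets and $\sum_i(|x_i-x_i'|-1)_+\ge t$ for all $x\in A$, $x'\in A'$, then
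\[
\P(\xi\in A)\,\P(\xi\in A')\le e^{-2t/9}.
\]
\end{lem}

For $x,v\in\R_+^n$ we say that $x$ \emph{covers} $v$ if $\sum_i\min(v_i,x_i)\ge\frac12\|v\|_1$.

\begin{lem}\label{onestep}
Let $v\in\Q$ have all its non-zero coordinates at least $100$, and let $U=\|v\|_1>0$. Let $H\le G$ satisfy $\log[G:H]\le U/100$. Then for every integer $M\ge1$,
\[
\P\big(\xi+(\log M)\1\text{ covers no }\pi v,\ \pi\in H\big)\le e^{-MU/20}.
\]
\end{lem}

\begin{proof}
The vector $\xi+(\log M)\1$ stochastically dominates the coordinatewise maximum of $M$ independent copies of $\xi$. So we may assume that $M=1$. Let $B$ be the support of $v$, so that $|B|\le U/100$. The variable
\[
\zeta=\frac{e^U}{|H|}\sum_{\pi\in H}\1_{\{\xi\ge\pi v\}}
\]
has mean one. For $\pi$ uniform on $H$ and $S\subset B$ we have $\P(\pi S\subset B)\le[G:H]2^{|B|}/|GS|$. Moreover $e^{v(S)}\le e^{|S|}|GS|$, as $v\in\Q$. Therefore
\begin{align*}
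\E\zeta^2=\E_\pi\exp\Big(\sum_i\min(v_i,v_{\pi(i)})\Big)&\le\sum_{S\subset B}e^{v(S)}\P(\pi S\subset B)\\
&\le[G:H]\,8^{|B|}\le e^{U/25}.
\end{align*}
By the Cauchy--Schwarz inequality, the set $A=\{x\mid x\ge\pi v\text{ for some }\pi\in H\}$ satisfies $\P(\xi\in A)\ge e^{-U/25}$. Let $A'$ be the set of vectors covering no $\pi v$, $\pi\in H$. If $x\ge\pi v$ with $\pi\in H$ and $x'\in A'$, then $\sum_{i\in\pi B}|x_i-x_i'|\ge U/2$. Lemma \ref{maurey} with $t=0.49\,U$ gives $\P(\xi\in A')\le e^{U/25-U/10}\le e^{-U/20}$.
\end{proof}

Put $\kappa=8L_1\Lambda$. A \emph{pattern} is a non-zero vector $v\in\Q$ with coordinates in $\{0\}\cup\{100,101,\dots\}$ such that $h(\operatorname{supp}v)\le\kappa\|v\|_1$. A sequence of patterns $(v^1,\dots,v^k)$ is \emph{lacunary} if $\|v^{j+1}\|_1\ge400\kappa\|v^j\|_1$ for all $j<k$.

\begin{prop}\label{align}
There is an integer $1\le M\le L\Lambda^2$ such that the following event $\Omega_0$ has probability at least $0.9$: for every lacunary sequence $(v^1,\dots,v^k)$ there is $\pi\in G$ such that $\xi+(\log M)\1$ covers each of $\pi v^1,\dots,\pi v^k$.
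\end{prop}

\begin{proof}
There are at most $2^U$ patterns with a given support and with $\|v\|_1=U$. So the orbit of such a pattern has at most $e^{2\kappa U}$ elements. By Proposition \ref{count}, there are at most $e^{L\Lambda\kappa U}$ patterns with $\|v\|_1=U$.

In a lacunary sequence with $\|v^k\|_1=U$ we have $\sum_{j<k}\|v^j\|_1\le U/(200\kappa)$. Hence the number of such sequences, of all lengths, is at most $e^{L\Lambda\kappa U}$. Also, the subgroup of $G$ fixing each of $v^1,\dots,v^{k-1}$ has index at most $e^{U/100}$. Choose $M\le L\Lambda^2$ such that
\[
\sum_{U\ge1}e^{L\Lambda\kappa U-MU/20}\le0.1 .
\]
By Lemma \ref{onestep}, with probability at least $0.9$, every lacunary sequence admits $\pi\in G$ which fixes $v^1,\dots,v^{k-1}$ and for which $\pi v^k$ is covered.

On this event we use induction on $k$. If $\pi v^1,\dots,\pi v^{k-1}$ are covered, we apply the above property to the lacunary sequence $(\pi v^1,\dots,\pi v^k)$.
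\end{proof}

\subsection{Upper bound}
Let $Y_i=(1+\xi_i)^\alpha$. For $z\in\R^n_+$ put
\[
\Psi(z)=\max_{u\in\Q}\sum_iz_i(1+u_i)^\alpha .
\]

\begin{prop}\label{uniform}
On $\Omega_0$, for all $z\in\R_+^n$,
\[
\max_{\pi\in G}\langle\pi z,Y\rangle\ge\frac{\Psi(z)}{L(r)\log^{1+\alpha}(e\Lambda)}.
\]
\end{prop}

\begin{proof}
Let $u$ attain the maximum $\Psi=\Psi(z)$, and let $y_i=z_i(1+u_i)^{\alpha-1}$. The vector $\alpha y$ is the gradient of the maximized function at $u$. As $\Q$ is convex,
\[
\max_{u'\in\Q}\langle y,u'\rangle=\langle y,u\rangle\le\Psi .
\]
By Lemma \ref{levels}, the sets $S_t=\{i\mid y_i>t\}$ satisfy $\int_0^\infty h(S_t)\,dt\le\kappa\Psi/8$.

If the coordinates with $u_i<100$ contribute at least half of $\Psi$, we are done, since $Y\ge\1$. Otherwise let $v_i=\lfloor u_i\rfloor\1_{\{u_i\ge100\}}$ and $U_t=v(S_t)$. Then
\[
\int_0^\infty U_t\,dt=\langle y,v\rangle\ge\Psi/4 ,
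\]
and the values of $t$ with $h(S_t)>\kappa U_t$ contribute at most $\Psi/8$ to this integral. For $j\ge0$ let
\[
\Theta_j=\{t>0\mid h(S_t)\le\kappa U_t,\ 2^j\le U_t<2^{j+1}\},
\]
and put $\ell=1+\lceil\log_2(400\kappa)\rceil$. There is a set $\mathcal J$ of indices, all congruent modulo $\ell$, such that $\Theta_j\ne\emptyset$ for $j\in\mathcal J$ and
\[
\sum_{j\in\mathcal J}\int_{\Theta_j}U_t\,dt\ge\frac\Psi{8\ell}.
\]
For $j\in\mathcal J$ let $B_j$ be the smallest of the nested sets $S_t$, $t\in\Theta_j$. The vectors $v\1_{B_j}$, $j\in\mathcal J$, form a lacunary sequence of patterns. Take $\pi$ from Proposition \ref{align}, and let
\[
I=\{i\mid\xi_{\pi(i)}+\log M\ge v_i/4\}.
\]
The covering property gives $v(I\cap B_j)\ge v(B_j)/4$. Thus $v(I\cap S_t)\ge U_t/8$ for $t\in\Theta_j$, $j\in\mathcal J$, and
\[
\sum_{i\in I}y_iv_i=\int_0^\infty v(I\cap S_t)\,dt\ge\frac{\Psi}{64\ell}.
\]
Finally, if $i\in I$ and $v_i>0$, then
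\[
y_iv_i\le z_i(1+u_i)^\alpha\le z_i(2v_i)^\alpha\le\big(8\log(eM)\big)^\alpha z_iY_{\pi(i)} .
\]
Both $\ell$ and $\log(eM)$ are at most $L\log(e\Lambda)$, which gives the assertion.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main2}]
Let $T$ be $G$-invariant. Then $\Phi_T$ is a $G$-invariant unconditional seminorm. By duality, there is a $G$-invariant set $\mathcal Z\subset\R^n_+$ such that $\Phi_T(x)=\sup_{z\in\mathcal Z}\langle z,x\rangle$ for $x\in\R^n_+$. Put $\Psi_T=\sup_{z\in\mathcal Z}\Psi(z)$. Proposition \ref{uniform} and the inclusion $\xi\in\rho\Q$ give
\begin{equation}\label{sandwich}
\frac{\Psi_T\1_{\Omega_0}}{L(r)\log^{1+\alpha}(e\Lambda)}\le\Phi_T(Y)\le(1+\rho)^\alpha\Psi_T .
\end{equation}

Let $\pi$ be the permutation for which $\xi_k^*=\xi_{\pi(k)}$ is decreasing. It is uniform on $S_n$ and independent of $\xi^*$. For $c>1$, the standard binomial estimates give
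\[
\P\Big(\xi_k^*>\log\frac{cn}k\Big)\le(e/c)^k,\qquad\P\Big(\xi_k^*<\log\frac n{ck}\Big)\le2^ke^{-ck/2}.
\]
Hence the event $\Omega_1=\{|\xi_k^*-\log(n/k)|\le L\text{ for all }k\}$ has probability at least $0.9$. On $\Omega_1$ we have $\Phi_T(Y)\sim\Phi_T(\pi a)\sim\g_2(T_\pi)$, by \eqref{single}. Since $\Omega_1$ is independent of $\pi$, \eqref{avg} gives $W(T)\sim\E\,\Phi_T(Y)\1_{\Omega_1}$.

By \eqref{rho} and \eqref{sandwich}, the number $W(T)$ therefore lies in the interval
\[
\Big[\frac{\Psi_T}{L(r)\log^{1+\alpha}(e\Lambda)},\ L(r)\Lambda^\alpha\Psi_T\Big].
\]
On $\Omega_0\cap\Omega_1\cap\{\rho\le L\Lambda\}$ the number $\g_2(T_\pi)$ lies in the same interval. This event does not depend on $T$ and has probability greater than $1/2$. This proves the second assertion of the theorem, and $D(G,1)\le C^2$ follows.
\end{proof}

\section{Corollaries and examples}

By Theorem \ref{main2}, $D(G,1)$ is bounded on a family of transitive groups if and only if $\Lambda(G)$ is. We now test this condition on some natural families.

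\begin{cor}\label{prim}
If $G\le S_n$ is the group of cyclic shifts, or a primitive group which does not contain the alternating group, then $D(G,N)\sim D_n(N)$ for all $N$. In particular $D(G,1)\sim\log^\alpha n\sim\Lambda(G)^\alpha$.
\end{cor}

\begin{proof}
By a theorem of Mar\'oti \cite{MAR}, such primitive groups have order less than $50n^{\sqrt n}$. So in both cases $\log|G|\le L\sqrt n\log n$. Apply \eqref{general} with $H$ trivial, and use $D(G,N)\le D_n(N)$ and Theorem \ref{main1}. The trivial subgroup also gives $\Lambda(G)\ge L^{-1}\log n$, while $\Lambda(G)\le\log(en)$ always holds.
\end{proof}

\begin{cor}
Let $k\ge l\ge1$, $k\ge2$, and let $G=S_k\times S_l$ permute the rows and columns of $k\times l$ matrices. Then $\Lambda(G)\sim\log(e+l/\log k)$. Thus $D(G,1)$ stays bounded if and only if $l/\log k$ does.
\end{cor}

\begin{proof}
Here $n=kl$ and $1+\log|G|\le3k\log k$, so the trivial subgroup gives the lower bound. Let $H\le G$ and $b=b(H)$. The projection of $H$ to $S_k$ has orbits of size at most $b$, and hence order at most $b^k$. Therefore $[G:H]\ge(k/(eb))^k$. If $eb\le\sqrt k$, then $n/\log[G:H]\le2l/\log k$. Otherwise $n\le(eb)^4$.
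\end{proof}

The case $l=1$ is the permutationally invariant case of \cite{BOG}. The next example shows that much smaller groups are enough. For positive integers $\lambda$ and $d$, let $n=2^d$ and identify $[n]$ with $\mathbb F_2^d$. Let $G_{\lambda,d}$ consist of the maps
\[
x\mapsto\big(x_j+f_j(x_{\lambda j+1},\dots,x_d)\big)_{j=1}^d ,
\]
where the $f_j$ are arbitrary $\mathbb F_2$-valued functions, constant if $\lambda j\ge d$. These maps form a group. It contains the translations, so it is transitive. For $\lambda=1$ it is the automorphism group of the rooted binary tree with $n$ leaves.

\begin{cor}\label{tree}
We have $\Lambda(G_{\lambda,d})\le3\lambda$. In particular, for $n=2^d$ there is a permutation $\pi$ such that $W(T)\sim\g_2(T_\pi)$ for all sets $T\subset\R^n$ invariant under the automorphisms of the binary tree.
\end{cor}

\begin{proof}
Let $H\le G=G_{\lambda,d}$ and $b=b(H)$. Take $i$ with $2b\le2^i<4b$. If $\lambda i\ge d$, then $n\le(4b)^\lambda$. Otherwise choose one point for each of the $n2^{-\lambda i}$ values of $(x_{\lambda i+1},\dots,x_d)$. The group $G$ can change the first $i$ coordinates of these points arbitrarily and independently. Comparing the orbits of this tuple under $G$ and $H$, we get
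\[
[G:H]\ge(2^i/b)^{n2^{-\lambda i}}\ge2^{n/(4b)^\lambda}.
\]
In both cases $n\le(1+\log[G:H])(eb)^{3\lambda}$.
\end{proof}

The tree group has order $2^{n-1}$. Exponential order is necessary for bounded distortion, because $1+\log|G|\ge ne^{-\Lambda(G)}$. It is not sufficient. For even $n$, the wreath product of $S_2$ with the cyclic group of order $n/2$ has a subgroup of index $n/2$ with orbits of size two, so $\Lambda\sim\log n$ for this group.

\subsection{The exponents in Theorem \ref{main2}}
By Corollary \ref{prim}, the exponent $\alpha$ in the lower bound cannot be increased. The exponent $2\alpha$ in the upper bound cannot be decreased either. We do not know whether the logarithmic factor is needed.

\begin{prop}
For $k\ge1$ let $\lambda=50k$, $d=\lambda k$ and $G=G_{\lambda,d}$. Then $\Lambda(G)\sim k$ and $D(G,1)\sim k^{2\alpha}$.
\end{prop}

\begin{proof}
We have $n=2^{50k^2}$, so $D(G,1)\le L(r)k^{2\alpha}$ by Theorem \ref{main1}. Let $H$ be the subgroup given by $f_j=0$ for $j>k$. Its orbits have $b=2^k$ points and its index is $2^{d-k}$. Thus $m=1+\log[G:H]\le2^{10k^2}$ and $n/m\ge2^{40k^2}\ge b^{40}$. Together with Corollary \ref{tree}, this gives $\Lambda(G)\sim k$. Note also that
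\begin{equation}\label{order}
\log_2|G|=\sum_{j=1}^d2^{(d-\lambda j)_+}\le2n2^{-\lambda}+d\le n/b^6 .
\end{equation}

Fix a linear map $A$. Proposition \ref{adv} provides a $G$-invariant set $T$ with
\[
\g_2(AT)\le\g_2(AK_b),\qquad W(T)\ge\frac1{L(r)}k^{2\alpha}\sqrt{\log b}.
\]
It is enough to find a $G$-invariant set $T'$ with $\g_2(AK_b)\le\g_2(AT')$ and $W(T')\le L(r)\sqrt{\log b}$.

Let $Z=A^*g$, let $\sigma_i$ be the standard deviation of $Z_i$, and let $J$ be a set of $n/b^2$ indices with the largest $\sigma_i$. Consider the $G$-invariant norm
\[
\|x\|'=|x|+\max_{\pi\in G}\frac1{|J|}\sum_{i\in\pi J}|x_i| .
\]
With $\theta=2\sqrt{\log b}$ we have
\[
\E|Z|_{(b^2)}\le\theta|\sigma|_{(b^2)}+\frac{b^2}n\sum_i\sigma_i\,\E(|g_1|-\theta)_+\le(\theta+1)\frac{\sigma(J)}{|J|}.
\]
Hence $\E\|Z\|_{[b]}\le L\sqrt{\log b}\,\E\|Z\|'$. On the other hand, truncate the $|X_i|$ at $b^2$ and apply Hoeffding's maximal inequality to the truncated variables. By \eqref{order},
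\[
\E\|X\|'\le(\E X_1^2)^{1/2}+b^2\E(|X_1|-b^2)_++\E|X_1|+b^2\sqrt{\frac{\log|G|}{|J|}}\le L(r).
\]
By Theorem \ref{gauss}, we can take for $T'$ the body with support function $L\sqrt{\log b}\,\|\cdot\|'$.
\end{proof}

\end{document}
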